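# Dynamic Shape Maps for a Class of Underactuated Systems: Memory Bounds and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered controllers for quadrotor-like systems rely on a shape map, which converts a commanded force direction into a shape at which that force can be applied. Global shape maps often fail to exist. We ask how many internal states a smooth reference generator needs in order to replace one, assuming that its state space is a closed manifold. For a symmetry group of dimension $n\ge3$ with $k$ actuated directions, $0<k<n$, we prove a lower bound governed by the binary digits of $n-1$. When $n-1$ is a power of two, every such generator must realize every $k$-plane of forces. It then needs at least $(k-1)(n-k)$ internal states, and a closed, singularity-free shape space has dimension at least $k(n-k)$. Both bounds are attained. We also determine both minima, taken over all systems with given $n$ and $k$, for $3\le n\le9$.

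## I. Introduction

A standard quadrotor controller computes a force for a point mass and then an attitude at which that force is available [2]. De Sa and Ames [1] recently isolated the second step as a *shape map* and used it to construct control barrier functions for a class of underactuated systems. They show that local shape maps exist under a submersion condition and a surjectivity condition, and note that global ones may be topologically obstructed. Their synthesis accordingly assumes that the commanded force stays in the domain of one local shape map.

One remedy is to switch among local constructions, as proposed for flat outputs in [3]. Another is to give the reference generator a state. For the quadrotor, remembering a single yaw angle suffices. This suggests that obstructions to shape maps are cheap to remove. We show that they need not be: in infinitely many dimensions, no smooth generator with a closed state manifold improves on storing the entire plane of actuated forces.

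Related questions have been studied in two settings. In inverse kinematics, Gottlieb [4] and Baker and Wampler [5] related singularities and cyclic tracking algorithms to bundles and their sections; see also [6]. In topology, our memoryless case is the vector field problem on spheres [7], [8], which extends to reductions of the structure group [9], [10]. Our homogeneous examples come from transitive actions on spheres [11]. These results concern sections or Lie groups. We need to bound the dimension of an arbitrary closed bundle over the sphere on which the tangent bundle splits, and we know of no earlier bound for this that is superlinear in $n$.

Our method applies Steenrod operations on stunted projective spaces, as in [7], to the support of a module. Supports and their Steenrod invariance come from equivariant cohomology [12]. Koszul arguments of the kind we use appear in [13], and the homology of a fibre is studied as a module over loop space homology in [14].

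The paper makes three contributions:

1. It defines dynamic shape maps and bounds their memory from below.
2. It proves a rigidity theorem that gives the least memory and the least dimension of a closed, singularity-free shape space whenever $n-1$ is a power of two. Both are also computed for $3\le n\le9$, which includes the group $SE(3)$.
3. It finds the least memory of single-thruster rigid bodies in three infinite families of dimensions, and gives nearly quadratic lower bounds for almost all $n$.

Section II collects background. Section III formulates the problem, Section IV proves the main topological theorem, Section V derives the bounds, and Section VI concludes.

## II. Preliminaries

A *closed* manifold is nonempty, compact and without boundary. Chains and (co)homology have coefficients in $\mathbb F_2$ unless stated otherwise. We write $\nu(m)$ for the exponent of $2$ in $m$. Throughout, $n\ge3$ and $N=n-1$.

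### A. Trivial Systems & Shape Maps

A *trivial simple mechanical control system* $\Sigma$ [1], below simply a *system*, has configuration manifold $S\times G$. The shape space $S$ is fully actuated, and $G$ is a Lie group. The forces available on $G$ at shape $s$ are the left translates of a subspace $\mathfrak a_s\subseteq\mathfrak g^*$. The *virtual model* is the $G$-subsystem with all forces allowed.

We say that $\Sigma$ has *type* $(n,k)$ if $\dim G=n$ and $\dim\mathfrak a_s=k$, where $0<k<n$. It then has $\dim S+k$ inputs. Identify $\mathfrak g^*$ isometrically with $\mathbb R^n$, with unit sphere $\mathbb S^N$. Every smooth map $\mathfrak a:S\to\mathrm{Gr}_k(\mathbb R^n)$ arises from some system.

By [1, Lemma 1], a *global shape map* amounts to a smooth $\mathfrak s:\mathbb S^N\to S$ with $f\in\mathfrak a_{\mathfrak s(f)}$. Let
$$\mathcal A=\{(s,f):f\in\mathfrak a_s\cap\mathbb S^N\},\qquad \pi(s,f)=f.$$
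We call $\Sigma$ *singularity-free* if $\pi$ is a submersion. This is condition $(*)$ of [1, Prop. 1]. Viewing $d\mathfrak a_s(v)$ as a map $\mathfrak a_s\to\mathfrak a_s^\perp$, it says that for all $s$ and all nonzero $f\in\mathfrak a_s$, $\eta\in\mathfrak a_s^\perp$,
$$\langle\eta,d\mathfrak a_s(v)f\rangle\ne0\quad\text{for some }v\in T_sS.\tag{$*$}$$
This condition is unchanged when $\mathfrak a$ is replaced by $\mathfrak a^\perp$.

### B. Stiefel Manifolds

For $1\le q\le N$, let $V_{n,q}$ be the manifold of orthonormal $q$-frames in $\mathbb R^n$, and put $T=\{n-q,\dots,N\}$. We use the following facts.

**(F1)** [15], [16]. The manifold $V_{n,q}$ is $(n-q-1)$-connected, has dimension $\sum_{i\in T}i$, and has a cell structure with one top cell. Its cohomology has a basis of squarefree monomials in classes $x_i$ of degree $i\in T$, with $x_i^2=x_{2i}$ when $2i\le N$. It contains $P=\mathbb{RP}^N/\mathbb{RP}^{n-q-1}$ as a stable retract. The first-vector map restricts to a map $P\to\mathbb S^N$ that is nonzero on $H_N$.

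**(F2)** [8], [17, §27]. Write $\nu(n)=4b+c$ with $0\le c\le3$, and set $\rho(n)=8b+2^c$. For $2a\le N$, the bundle $T\mathbb S^N$ has a rank-$a$ subbundle if and only if $a<\rho(n)$.

### C. Operations & Loop Spaces

Let $K$ be an algebraic closure of $\mathbb F_2$.

**(F3)** [18]. For any $c_1,c_2,\ldots\in K$, there is a natural linear automorphism $\theta$ of $H_*(-;K)$ that commutes with suspension and cross products. Its transpose on $H^*(\mathbb{RP}^N;K)$ is the ring map $x\mapsto x+c_1x^2+c_2x^4+\cdots$. In the Milnor basis, $\theta$ is the transpose of $\sum_Ec^E\,Sq(E)$.

**(F4)** [19]–[21]. A graded polynomial algebra $\mathcal R$ over $\mathbb F_2$, with zero differential, defines an $E_\infty$ ring spectrum, so $BGL_1\mathcal R$ is an infinite loop space. For a connected complex $X$, a based map $X\to BGL_1\mathcal R$ induces a morphism $C_*(\Omega X)\to\mathcal R$ in the homotopy category of differential graded (dg) algebras. It is obtained by looping and extending linearly.

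Finally, if $\Phi$ is the homotopy fibre of $Z\to X$, then $\Omega X$ acts on $\Phi$ with homotopy quotient $Z$. Hence
$$C_*(Z)\simeq C_*(\Phi)\otimes^{L}_{C_*(\Omega X)}\mathbb F_2.\tag{1}$$

## III. Dynamic Shape Maps

The quadrotor has $S=SO(3)$ and $\mathfrak a_R=\mathrm{span}(Re_3)$. By the hairy ball theorem, it has no global shape map. Given a commanded direction $f(t)$, however, the equation
$$\dot R_d=(f\times\dot f)^\wedge R_d$$
preserves $R_de_3=f$ for all time. Its state has one more dimension than the command. We take this construction as our model.

**Definition 1.** A *dynamic shape map* for $\Sigma$ consists of a closed manifold $Z$ and smooth maps $p:Z\to\mathbb S^N$, $\mathfrak s:Z\to S$ and $\Gamma:p^*T\mathbb S^N\to TZ$ satisfying:

1. *Tracking*: $\Gamma(z,w)\in T_zZ$ and $dp_z\Gamma(z,w)=w$.
2. *Actuation*: $p(z)\in\mathfrak a_{\mathfrak s(z)}$.

Its *memory* is $\dim Z-N$.

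A map $\Gamma$ as above exists exactly when $p$ is a submersion. In that case $p$ is a fibre bundle by Ehresmann's theorem, and the memory is the dimension of its fibre.

**Proposition 1.** *Let $\Sigma$ have type $(n,k)$.*

1. *A dynamic shape map lifts every trajectory of the virtual model with smooth, nowhere-zero force to a trajectory of $\Sigma$.*
2. *$\Sigma$ has a dynamic shape map of memory zero if and only if it has a global shape map.*
3. *If $S$ is closed and $\Sigma$ is singularity-free, then $\Sigma$ has a dynamic shape map of memory $\dim S+k-n$.*

*Proof.* For (1), let $f(t)$ be the direction of the force, translated to $\mathfrak g^*$. Solve $\dot z=\Gamma(z,\dot f)$ on the pullback bundle $f^*Z$. The fibres are compact, so the solution exists on the whole time interval. The force is available along $s(t)=\mathfrak s(z(t))$, and this curve is realizable because $S$ is fully actuated.

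For (2), memory zero means that $p$ is a covering. Since $N\ge2$, it has a section, which we compose with $\mathfrak s$. For the converse, take $Z=\mathbb S^N$. For (3), take $Z=\mathcal A$ and $p=\pi$. ∎

**Problem 1.** Among all systems of type $(n,k)$:

1. What is the least memory $\mu(n,k)$ of a dynamic shape map?
2. What is the least dimension $d(n,k)$ of a closed shape space of a singularity-free system?

**Example 1.** Let a compact subgroup of $O(n)$ act transitively on $\mathbb S^N$, and let $S\subseteq\mathrm{Gr}_k(\mathbb R^n)$ be one of its orbits. Then $\pi$ is an equivariant map to a homogeneous space, hence a submersion. Taking the whole Grassmannian and using Proposition 1 gives
$$n-k+\mu(n,k)\le d(n,k)\le k(n-k).\tag{2}$$

**Example 2.** Without compactness, $n-1$ shape variables always suffice. For $s\in\mathbb R^{n-1}$, let $\mathfrak a_s$ be the graph of the $(n-k)\times k$ matrix $(s_{i+j-1})$. Condition $(*)$ holds because a product of nonzero real polynomials is nonzero. A disjoint union of finitely many rotated copies also makes $\pi$ surjective. Any larger lower bound for $d(n,k)$ must therefore be global in nature.

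We now express Problem 1 in terms of the sphere. From here on, put
$$a=\min\{k-1,\;n-k\}.$$

**Lemma 1.** *The number $\mu(n,k)$ is the least fibre dimension of a submersion $p:Z\to\mathbb S^N$, with $Z$ closed, for which $p^*T\mathbb S^N$ has a rank-$a$ subbundle. In particular, $\mu(n,k)=0$ if and only if $a<\rho(n)$.*

*Proof.* A dynamic shape map splits $p^*T\mathbb S^N$ into $\mathfrak a_{\mathfrak s(z)}\cap p(z)^\perp$ and $\mathfrak a_{\mathfrak s(z)}^\perp$, of ranks $k-1$ and $n-k$. Conversely, given a rank-$a$ subbundle $\xi$, take $S=Z$ and $\mathfrak s=\mathrm{id}$. Set $\mathfrak a_z=\mathbb Rp(z)\oplus\xi_z$ if $a=k-1$, and $\mathfrak a_z=\xi_z^\perp\subset\mathbb R^n$ otherwise. The last claim follows from (F2), since a covering of $\mathbb S^N$ has a section. ∎

## IV. Submersive Frames

Choosing a basis of the subbundle in Lemma 1 leads to the following situation.

**Setting 1.** Let $Z$ be a closed manifold and let $\phi:Z\to V=V_{n,q}$ be a smooth map whose first vector $p:Z\to\mathbb S^N$ is a submersion. Let $\Phi$ be the homotopy fibre of $\phi$.

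We will view $H_*(\Phi)$ as a module over a polynomial ring. Compactness of the fibre of $p$ excludes one coordinate axis from its support. Steenrod operations then exclude a whole coordinate subspace, and each excluded coordinate contributes to $\dim Z$.

### A. The Index Set

**Definition 2.** A positive integer with binary expansion $i=2^{a_1}+\dots+2^{a_r}$ belongs to $I_n$ if
$$n-1=2^{b_1}+\dots+2^{b_r}$$
for some integers $b_l\ge a_l$, not necessarily distinct.

For example, $I_6=\{3,5\}$ and $I_7=\{3,5,6\}$.

**Lemma 2.**

1. *If $j\in I_n$, then for some $c_1,c_2,\ldots\in K$, the coefficient of $x^N$ in $(x+c_1x^2+c_2x^4+\cdots)^j$ is nonzero.*
2. *Let $\delta\in\{1,2,4\}$ divide $n$, with $\delta<n$. If $l$ is an integer with $0\le\delta l<2^{\nu(n-\delta)}$, then $N-\delta l\in I_n$.*

*Proof.* For (1), put $c_0=1$ and write $j=\sum_l2^{a_l}$ in binary. The power equals
$$\prod_l\sum_{e\ge0}c_e^{2^{a_l}}x^{2^{a_l+e}}.$$
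A choice of terms $(e_l)$ contributes the monomial $\prod_lc_{e_l}^{2^{a_l}}$. By uniqueness of binary expansions, distinct choices give distinct monomials. Since $j\in I_n$, some choice contributes to $x^N$. That coefficient is thus a nonzero polynomial in the $c_e$, and $K$ is infinite.

For (2), write $n-\delta=2^\nu b$ with $b$ odd. The three summands of
$$N-\delta l=2^\nu(b-1)+(2^\nu-\delta l)+(\delta-1)$$
have disjoint binary digits. It suffices to raise the exponents of the middle summand so that it becomes $2^\nu$. For $l=0$ there is nothing to do. Otherwise, its exponents $a_1>\dots>a_r$ satisfy $a_h\le\nu-h$. Take $b_h=\nu-h$ for $h<r$, and $b_r=\nu-r+1$. ∎

### B. The Loop Algebra

We do not claim that the ring structure in the next lemma is new. We include a proof because we need the statement at the level of chains.

**Lemma 3.** *Let $2q\le n$. There are classes $t_i\in H_{i-1}(\Omega V)$, $i\in T$, such that:*

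1. *$H_*(\Omega V)$ is the polynomial ring $\mathcal R=\mathbb F_2[t_i:i\in T]$, and $C_*(\Omega V)\simeq\mathcal R$ as dg algebras.*
2. *For $\theta$ as in (F3), $\theta(t_i)=\sum_{j\in T,\,j\le i}\theta_{ij}t_j$, where $\theta_{ij}$ is the coefficient of $x^i$ in $(x+c_1x^2+\cdots)^j$.*
3. *The kernel of $\mathcal R\to H_*(\Omega\mathbb S^N)$ is the ideal $\mathfrak b=(t_i:i<N)$.*

*Proof.* The complex $P$ is $(n-q-1)$-connected, with $n-q\ge2$, and has dimension $N\le2(n-q)-1$. By the Freudenthal suspension theorem, it is homotopy equivalent to the suspension of a connected complex $Y$. Let $y_i$ generate $H_{i-1}(Y)$, and let $t_i$ be its image under the adjoint $Y\to\Omega V$ of $P\to V$. Item (2) follows from naturality and stability of $\theta$.

Next, let $\mathcal R'=\mathbb F_2[u_i:i\in T]$, with $|u_i|=i-1$. The linear map $H_*(Y)\to\mathcal R'$ sending the point class to $1$ and $y_i$ to $u_i$ is represented by a based map $Y\to GL_1\mathcal R'$. Its adjoint $P\to BGL_1\mathcal R'$ extends over $V$ up to homotopy, because $P$ is a stable retract of $V$ and the target is an infinite loop space. By (F4), we obtain a morphism $C_*(\Omega V)\to\mathcal R'$ taking $t_i$ to $u_i$. It is therefore surjective on homology.

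The Serre spectral sequences of $\Omega\mathbb S^{n-j}\to\Omega V_{n,j}\to\Omega V_{n,j-1}$ bound the Poincaré series of $\Omega V$ coefficientwise by $\prod_{i\in T}(1-\lambda^{i-1})^{-1}$. This is the series of $\mathcal R'$, so the surjection is an isomorphism. This proves (1).

Finally, $H_*(\Omega\mathbb S^N)$ is polynomial on one class of degree $N-1$. By (F1), $t_N$ maps to this class. The other generators map to zero for degree reasons, which proves (3). ∎

### C. Supports

**Lemma 4.** *Consider Setting 1 with $q\ge2$ and $2q\le n$. Then $M=H_*(\Phi)$ is a finitely generated $\mathcal R$-module. Let $W\subseteq K^T$ be its support, that is, the zero set of the annihilator of $M\otimes K$. If $w\in W$ is nonzero, then the least $j$ with $w_j\neq0$ does not belong to $I_n$.*

*Proof.* We first use compactness. Let $Z_f$ be a fibre of $p$. As $\phi$ is a map of bundles over $\mathbb S^N$, the space $\Phi$ is also the homotopy fibre of $Z_f\to V'=V_{n-1,q-1}$, compatibly with the action of $\Omega V'$.

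Filter $\Phi$ by the preimages of the skeleta of the finite complex $Z_f$. The successive relative homology groups are finitely generated free modules over $H_*(\Omega V')$, which is Noetherian by Lemma 3. Thus $M$ is finitely generated over $H_*(\Omega V')$, and hence over $\mathcal R$.

The composite $V'\to V\to\mathbb S^N$ is constant, so the positive-degree part of $H_*(\Omega V')$ maps into $\mathfrak b$. It follows that $M/\mathfrak bM$ is finite-dimensional. Its support is the intersection of $W$ with the last coordinate axis $Ke_N$, so
$$W\cap Ke_N=\{0\}.\tag{3}$$

Next, we record two symmetries of $W$. Since $M$ is graded, $W$ is invariant under $\lambda\cdot w=(\lambda^{i-1}w_i)_i$ for $\lambda\in K^\times$. Since $\theta$ is bijective and $\theta(rm)=\theta(r)\theta(m)$, it preserves the annihilator of $M\otimes K$. By Lemma 3(2), $W$ is therefore invariant under the matrix $\Theta=(\theta_{ij})$.

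Suppose that $w\in W$ has least nonzero index $j\in I_n$. By Lemma 2(1), choose $\theta$ with $\theta_{Nj}\ne0$. For $\lambda\ne0$, the point
$$\gamma(\lambda)=\lambda^{-(j-1)}\cdot\Theta\big(\lambda^{N-1}\cdot w\big)$$
lies in $W$, and its coordinates are
$$\gamma_i(\lambda)=\sum_{j\le l\le i}\theta_{il}\,w_l\,\lambda^{(N-1)(l-1)-(i-1)(j-1)}.$$
Every exponent is nonnegative. Because $j\ge2$, it vanishes only for $l=j$ and $i=N$. Hence $\gamma$ is polynomial in $\lambda$, and $\gamma(0)=\theta_{Nj}w_je_N\ne0$. As $W$ is Zariski closed, it contains $\gamma(0)$, contradicting (3). ∎

### D. Dimension & Rigidity

**Theorem 1.** *Consider Setting 1.*

1. *We have*
$$\dim Z\ \ge\sum_{i\in I_n,\ i\ge\max\{n-q,\,n/2\}}i.$$
2. *If $q\le2^{\nu(n-1)}$, then $\phi$ is surjective. Moreover, $H_*(\Phi)$ is finite-dimensional, and its top degree $\tau$ satisfies $\dim Z\ge\dim V+\tau$.*

*Proof.* Both claims are immediate for $q=1$.

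*Item (1).* By discarding vectors, we may replace $q$ by $\min\{q,\lfloor n/2\rfloor\}$. We may thus assume the hypotheses of Lemma 4. By Lemma 3(1), $C_*(\Phi)$ corresponds to a dg $\mathcal R$-module with homology $M$. By equation (1) and the Koszul resolution of $\mathbb F_2$, we obtain $C_*(Z)$ from it by successively taking mapping cones of multiplication by the $t_i$, in any order.

First take the cones with $i\notin I_n$. The homology of each cone is an extension of the kernel and cokernel of $t_i$. It is therefore finitely generated, with support contained in the previous support and in $\{w_i=0\}$. By Lemma 4, the support at the end of this stage is contained in $\{0\}$, so the homology is finite-dimensional. It is nonzero in degree zero, where it still equals $H_0(\Phi)$.

Now take the cones with $i\in I_n\cap T$. If the current homology has top degree $h$, then $t_i$ annihilates that degree. The cone consequently has top degree $h+|t_i|+1=h+i$. Thus $H_*(Z)$ is nonzero in some degree at least $\sum_{i\in I_n\cap T}i$.

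*Item (2), finiteness.* Suppose first that $2q\le n$. Lemma 2(2), with $\delta=1$, gives $T\subseteq I_n$. Then $W=\{0\}$ by Lemma 4, so $H_*(\Phi)$ is finite-dimensional.

If $2q>n$, the hypothesis forces $N$ to be a power of two. Let $\Phi_j$ be the homotopy fibre of $Z\to V_{n,j}$. We have proved finiteness for $j=N/2$, and we continue by induction on $j$.

Put $i=N-j$, so that $2i\le N$. The bundle $X=V_{n,j+1}\to V_{n,j}$ has fibre $\mathbb S^i$, so $\Phi_{j+1}$ is the homotopy fibre of a map $\Phi_j\to\mathbb S^i$. The Wang sequence contains the exact segment
$$H_*(\Phi_{j+1})\xrightarrow{\ t\ }H_*(\Phi_{j+1})\to H_*(\Phi_j),$$
where $t\in H_{i-1}(\Omega X)$ is the class coming from the fibre sphere.

We claim that $t^2=0$. If $i=1$, then $t=1+[\ell]$, where $\ell$ generates $\pi_1SO(n)=\mathbb Z/2$, and the claim follows. If $i\ge2$, use (F1) to choose $b\in H_{2i}(X)$ with $\langle x_i^2,b\rangle=1$. In the Serre spectral sequence of the path fibration of $X$, the first differential is $d^i(y\otimes u)=(y\cap x_i)\otimes tu$. Hence $0=d^id^i(b\otimes1)=1\otimes t^2$.

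Since $t^2=0$, multiplication by $t$ maps its cokernel onto its image. Exactness gives $\dim H_*(\Phi_{j+1})\le2\dim H_*(\Phi_j)$, completing the induction.

*Item (2), surjectivity.* Let $v=\dim V$. In the Serre spectral sequence of $\Phi\to Z\to V$, Poincaré duality identifies $E^2_{v,\tau}$ with the $\pi_1V$-invariants of $H_\tau(\Phi)$. These are nonzero because $\pi_1V$ has order at most two. This corner term survives to $E^\infty$, so $\dim Z\ge v+\tau$.

If $\phi$ missed a point, we could assume by homogeneity that the point lies in the top cell. Then $\phi$ would be homotopic into the $(v-1)$-skeleton, which forces $E^\infty_{v,\tau}=0$. Hence $\phi$ is surjective. ∎

## V. Memory & Actuation Bounds

### A. Arbitrary Systems

**Theorem 2.** *Let $0<k<n$ and $a=\min\{k-1,n-k\}$.*

1. *We have*
$$\mu(n,k)\ \ge\ \sum_{\substack{i\in I_n\\ \max\{N-a,\,n/2\}\le i<N}}i\ -\ \binom a2.\tag{4}$$
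2. *Suppose $a<2^{\nu(n-1)}$. For every dynamic shape map of a system of type $(n,k)$, every $k$-plane $E$ and every unit $f\in E$, there is a state $z$ with $p(z)=f$ and $\mathfrak a_{\mathfrak s(z)}=E$. Moreover, $\mu(n,k)=(k-1)(n-k)$.*
3. *Suppose $\min\{k,n-k\}\le2^{\nu(n-1)}$. For every singularity-free system of type $(n,k)$ with closed $S$, the map $\mathfrak a:S\to\mathrm{Gr}_k(\mathbb R^n)$ is surjective. Moreover, $d(n,k)=k(n-k)$.*

*If $n-1$ is a power of two, items (2) and (3) apply to every $k$.*

*Proof.* Given a dynamic shape map, let $\tilde Z\to Z$ be the orthonormal frame bundle of the rank-$a$ summand in Lemma 1. It is closed, of dimension $\dim Z+\binom a2$. Prepending $p(z)$ to a frame defines $\phi:\tilde Z\to V_{n,a+1}$ as in Setting 1. Theorem 1(1) now gives (4).

Under the hypothesis of item (2), $\phi$ is surjective by Theorem 1(2). Its value determines the pair $(p(z),\mathfrak a_{\mathfrak s(z)})$, so every pair $(f,E)$ occurs. These pairs form a manifold of dimension $N+(k-1)(n-k)$. Sard's theorem gives the lower bound on $\mu$, and Example 1 attains it.

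For item (3), the symmetry of $(*)$ allows us to assume $k\le n/2$, so that $a=k-1$. Apply item (2) with $Z=\mathcal A$, and again use Sard's theorem and Example 1. ∎

In these dimensions, a compact mechanism avoids singularities only if it can attain every possible actuation plane. Example 2 shows that no local argument could force this.

**Theorem 3.** *For $3\le n\le9$, the pairs $\mu(n,k),\,d(n,k)$ are as follows.*

| $n\backslash k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| 3 | 0, 2 | 1, 2 | | | | | | |
| 4 | 0, 3 | 0, 2 | 0, 3 | | | | | |
| 5 | 0, 4 | 3, 6 | 4, 6 | 3, 4 | | | | |
| 6 | 0, 5 | 0, 4 | 2, 5 | 2, 4 | 0, 5 | | | |
| 7 | 0, 6 | 5, 10 | 4, 8 | 5, 8 | 4, 10 | 5, 6 | | |
| 8 | 0, 7 | 0, 6 | 0, 7 | 0, 4 | 0, 7 | 0, 6 | 0, 7 | |
| 9 | 0, 8 | 7, 14 | 12, 18 | 15, 20 | 16, 20 | 15, 18 | 12, 14 | 7, 8 |

*Proof.* We begin with $\mu$. Lemma 1 and Theorem 2(2) leave three cases.

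- For $(n,a)=(6,2)$, inequality (4) gives $\mu\ge2$. The bundle of complex lines tangent to $\mathbb S^5\subset\mathbb C^3$ has fibre $\mathbb{CP}^1$ and attains this.
- For $(n,a)=(7,2)$, inequality (4) gives $\mu\ge4$. The bundle of complex lines tangent to $\mathbb S^6=G_2/SU(3)$ has fibre $\mathbb{CP}^2$ and attains this.
- For $(n,a)=(7,3)$, the bundle $G_2/SO(3)\to\mathbb S^6$ gives $\mu\le5$. Conversely, pass to a double cover of $Z$ to orient the subbundle. Its rank is odd, so the Euler class of $p^*T\mathbb S^6$ vanishes rationally. Thus $p^*$ kills $H^6(\mathbb S^6;\mathbb Q)$. By the Wang sequence, the fibre has nonzero rational cohomology in degree $5$.

For $d$, we may assume $k\le n/2$. Except at $(n,k)=(8,3)$, the tabulated value equals the lower bound $n-k+\mu(n,k)$. It is attained by one of the following orbits in Example 1:

- complex lines, for $k=2$ and $n$ even;
- special Lagrangian planes $SU(3)/SO(3)$, for $(6,3)$;
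- associative planes $G_2/SO(4)$, for $(7,3)$;
- quaternionic lines, for $(8,4)$;
- the whole Grassmannian, in the remaining cases.

For $(8,3)$, the real $3$-planes contained in quaternionic lines of $\mathbb H^2$ form a $7$-dimensional $Sp(2)$-orbit. Suppose instead that $\dim S\le6$. The fibre of $\pi$ then has dimension at most one, so $\pi^*$ is injective on $H^7(\mathbb S^7;\mathbb Q)$. Its image is fixed by $(s,f)\mapsto(s,-f)$, because the antipodal map of $\mathbb S^7$ has degree one. The quotient of $\mathcal A$ by this involution is an $\mathbb{RP}^2$-bundle over $S$, which has the rational cohomology of $S$. Hence $H^7(S;\mathbb Q)\ne0$, a contradiction. ∎

**Example 3.** Take $G=SE(3)$, so $n=6$. No system with three or four actuated wrench directions has a global shape map, whatever its shape space. Two internal states are necessary, and they suffice for suitable systems. For $k=1,\dots,5$, the least numbers of inputs of a singularity-free system with closed shape space are $6,6,8,8,10$.

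### B. Rigid Bodies

A particular system can need far more memory than $\mu(n,k)$. Consider a $q$-dimensional rigid body in $\mathbb R^n$ with one thruster along a body axis, so that $S=V_{n,q}$ and $\mathfrak a_s=\mathrm{span}(s_1)$. Let $m(n,q)$ be the least memory of a dynamic shape map for this system. For $q=n-1$ the shape space is $SO(n)$, and $(n,q)=(3,2)$ is the quadrotor.

**Theorem 4.** *Let $1\le q\le n-1$.*

1. *Let $\delta\in\{1,2,4\}$ divide $n$, with $\delta<n$ and $q\le2^{\nu(n-\delta)}$. If $\delta>1$, assume also that $2q\le n$. Then*
$$m(n,q)=\sum_{l=1}^{\lceil q/\delta\rceil-1}(n-1-\delta l).$$
2. *If $n-1$ is a power of two, then $m(n,n-1)=\binom{n-1}2$, and $\mathfrak s:Z\to SO(n)$ is surjective for every dynamic shape map.*
3. *For $n=3,\dots,9$, the values of $m(n,n-1)$ are $1,0,6,3,8,0,28$.*

*Proof.* The first vector of $\mathfrak s$ is $\pm p$, with locally constant sign, so $\phi=\mathfrak s$ satisfies Setting 1. Conversely, every $\phi$ in Setting 1 defines a dynamic shape map.

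The upper bound in (1) is attained by the Stiefel manifold of $\lceil q/\delta\rceil$-frames in $\mathbb R^n$, $\mathbb C^{n/2}$ or $\mathbb H^{n/4}$, according to $\delta$. The lower bound follows from Theorem 1(2) if $\delta=1$, and from Theorem 1(1) and Lemma 2(2) otherwise. Item (2) also follows from Theorem 1(2).

In (3), the cases $n=3,5,9$ follow from (2), and the cases $n=4,8$ from the parallelizability of $\mathbb S^3$ and $\mathbb S^7$. For $n=6$, Theorem 1(1) gives $\dim Z\ge8$, which $SU(3)$ attains.

For $n=7$, apply Theorem 1(2) to $Z\to V_{7,2}$ to get $\dim Z\ge11+\tau$. Suppose $\tau\le2$. The cohomology of $V_{7,2}$ lies in degrees $0,5,6,11$, so the Serre spectral sequence collapses. Then $H^3(Z)=0$, while $H^6(V_{7,2})$ injects into $H^6(Z)$. This is impossible, because the map factors through $V_{7,4}$, whose sixth cohomology is spanned by $x_3^2$. Thus $\dim Z\ge14$, which $G_2$ attains. ∎

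### C. Typical Dimensions

The exact formulas above require special values of $n$. Nearly quadratic growth, however, is typical.

**Theorem 5.** *Fix $\epsilon>0$. For all $n$ in a set of natural density one:*

1. *$m(n,n-1)\ge n^{2-\epsilon}$.*
2. *$\mu(n,k)\ge n^{-\epsilon}(k-1)(n-k)$ whenever $n^\epsilon\le a\le n^{1-\epsilon}$.*

*Proof.* Let $2^L\le N<2^{L+1}$, and let $\alpha_j$ count the ones among the lowest $j$ binary digits of $N$. By Hoeffding's inequality and a union bound, all but a vanishing fraction of such $N$ satisfy $|\alpha_j-j/2|\le L^{2/3}$ for every $j\le L$. Fix such an $N$, and put $h=\lceil2L^{2/3}\rceil$.

Let $b_1<b_2<\cdots$ be the positions of the ones below position $L$. Then $b_l\ge l-1$. Since $\alpha_{b_l+1}=l$, we also have $b_l\ge2l-1-h$.

Take $j\le L$ with $\alpha_j\ge h$. Move the lowest $\alpha_j$ ones of $N$ to the positions
$$0,\dots,h-1,\quad h+r_1<\dots<h+r_{\alpha_j-h},\qquad 0\le r_l\le2l-2.$$
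No one moves upward. The resulting integer therefore lies in $I_n\cap(N-2^j,N]$, and it is at least $2^L\ge n/2$. The number of sequences $(r_l)$ is the Catalan number of index $\alpha_j-h$, which is at least $2^{j-O(L^{2/3})}$.

Taking $j=L$ and applying Theorem 1(1) gives $m(n,n-1)\ge n^{2-o(1)}$. Taking $j=\lfloor\log_2a\rfloor$ and applying (4) gives
$$\mu(n,k)\ge a\,n^{1-o(1)}-n-a^2,$$
uniformly in the stated range of $a$. There, $n$ and $a^2$ are both at most $an^{1-\epsilon}$, and $(k-1)(n-k)\le an$. Both claims follow for large $n$. ∎

## VI. Conclusion

We measured the obstruction to a global shape map by the memory needed to remove it. When $n-1$ is a power of two, the least memory is that of storing an arbitrary actuation plane through the commanded force, and a closed, singularity-free shape space must cover the whole Grassmannian. These bounds apply to smooth generators with closed state manifolds that realize every force direction exactly. They do not constrain hybrid or approximate designs. For $n\ge10$, the exact values of $\mu(n,k)$ and $d(n,k)$ are not determined here in general.
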